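# An efficient Robbins–Monro procedure for the shift in semiparametric regression, and the critical smoothness of the design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the shift of a bounded, symmetric and periodic regression function observed at random times. The function, the density of the observation times and the law of the noise are all unknown. When the density is Hölder continuous with exponent $s>1/3$, we construct a Robbins–Monro procedure that attains the semiparametric information bound. We prove its almost sure convergence, its asymptotic normality, a law of iterated logarithm and a quadratic strong law. No regularity of the regression function and no condition on the noise are needed. The exponent $1/3$ is critical: for $s<1/3$, no estimator is $\sqrt n$-consistent throughout the model. For $1/3<s<1/2$, the shift is estimated efficiently even though the first Fourier coefficient of the regression function admits no $\sqrt n$-consistent estimator.

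## 1. Introduction

Cyclic signals such as electrocardiograms are often described by an unknown pattern whose phase is the quantity of interest. This leads to the shape-invariant models of Lawton, Sylvestre and Maggio [14]. We consider
$$
Y_n=f(X_n-\theta)+\varepsilon_n,\qquad n\ge1, \tag{1.1}
$$
where $f$ is bounded, symmetric and 1-periodic, $(X_n)$ and $(\varepsilon_n)$ are independent i.i.d. sequences, and $X_n$ has density $g$ on $[-1/2,1/2]$.

Bercu and Fraysse [1] showed that $\theta$ can be estimated at the parametric rate without any regularity of $f$. Their Robbins–Monro algorithm is driven by the variables $\sin(2\pi(X_n-\widehat\theta_{n-1}))Y_n/g(X_n)$. They assume that:

- $g$ is known and twice differentiable;
- the noise is centered, with variance $\sigma^2>0$ and a moment of order greater than 2;
- $f_1=\int f(x)\cos(2\pi x)\,dx$ has known sign, and $4\pi|f_1|>1$.

Their estimator is then asymptotically normal with variance
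$$
\xi^2(\theta)=\frac{\varphi(\theta)}{4\pi|f_1|-1},\qquad 
\varphi(\theta)=\int\frac{\sin^2(2\pi(x-\theta))}{g(x)}\big(f^2(x-\theta)+\sigma^2\big)\,dx .
$$
The best choice of the gain lowers this to $\varphi(\theta)/(4\pi^2f_1^2)$. Fraysse [10] obtained the variance $\xi^2(\theta)$ with $g$ unknown, assuming that both $f$ and $g$ are twice differentiable. These two papers are the closest to ours.

Efficient estimators are known in related models with no design to estimate. See Dalalyan, Golubev and Tsybakov [8] and Dalalyan [7] for Gaussian white noise, and Vimond [21], following Gamboa, Loubes and Maza [11], for several curves observed on a regular grid. Recursive estimation with a smooth nuisance function is studied in [5] for partially linear models.

We address two questions about (1.1). What is the smallest asymptotic variance? How regular must an unknown $g$ be if, as in [1], $f$ is merely bounded? We identify the information bound, which is always strictly below the variances above. We attain it whenever $g$ is $s$-Hölder with $s>1/3$, and we prove that even the rate $\sqrt n$ is lost for $s<1/3$.

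One might expect the threshold to be $1/2$. For functionals involving two unknown functions of one variable, the rate $\sqrt n$ typically requires the two smoothness indices to add up to at least $1/2$; see Robins et al. [17]. This obstruction does apply to $f_1$ (Theorem 3.2).

The shift escapes it because the composition of two reflections is a translation. If two nearby points both look like centers of symmetry, then $f$ is almost periodic with a short period. Observations in arithmetic progression can then be pooled, which corrects for the design at scales much finer than $1/n$. If the correction fails, its failure produces a more sensitive test of symmetry. Lemma 5.3 makes this alternative quantitative.

Several ingredients are classical. Adaptation to the noise goes back to Stone [18] and Bickel [2], and to Fabian [9] for stochastic approximation. We fit the score by integration by parts, as in Cox [6]. Quadratic bias corrections are those of Bickel and Ritov [3] and Robins et al. [16]. Estimation by pairwise tests is due to Le Cam and Birgé; see [4]. Our lower bound adds a periodic structure to the correlated perturbations of [17], and holds at a fixed parameter in the manner of Ritov and Bickel [15].

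Section 2 presents the procedure and its asymptotic behavior. Section 3 contains the lower bounds, and Section 4 compares the variances. The proofs occupy Sections 5 and 6.

## 2. Estimation of the shift

Functions of $x$ are extended with period 1, and integrals in $x$ are over one period. The law of the noise is arbitrary. We assume the following.

$(\mathcal H_1)$ The density $g$ is positive and $s$-Hölder on $[-1/2,1/2]$ for some $s>1/3$.

$(\mathcal H_2)$ The function $f$ is measurable, bounded, symmetric and 1-periodic, and no number in $(0,1)$ is a period of $f$ in the almost everywhere sense.

The last condition serves to identify $\theta$, and it holds whenever $f_1\ne0$. Thus both hypotheses follow from those of [1].

Let $J=\int p'^2/p$ if the noise has an absolutely continuous density $p$, and $J=\infty$ otherwise. Define
$$
H(x)=\frac{2g(x)g(2\theta-x)}{g(x)+g(2\theta-x)},\qquad 
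I=J\int f'(x-\theta)^2H(x)\,dx .
$$
We set $I=\infty$ if $f$ is not almost everywhere equal to an absolutely continuous function with square integrable derivative. Always $I>0$. When $I<\infty$, put
$$
S(x,y)=f'(x-\theta)\,\frac{p'}{p}\big(y-f(x-\theta)\big),\qquad 
\ell(x,y)=\frac{H(x)S(x,y)}{I\,g(x)} .
$$
When $I=\infty$, put $\ell=0$ and $1/I=0$. By symmetry, $\ell(X_1,Y_1)$ has mean 0 and variance $1/I$.

### 2.1. The procedure

Block $r$ consists of the $N=2^r$ observations with indices in $(2^r,2^{r+1}]$. From this block alone we compute a number $t_r$ and a function $G_r$. Starting from $\widehat\theta_1=\widehat\theta_2=0$, we set, for $n$ in block $r+1$,
$$
\widehat\theta_n=\widehat\theta_{n-1}+\frac1nT_n,\qquad T_n=t_r+G_r(X_n,Y_n)-\widehat\theta_{n-1}. \tag{2.1}
$$
Ties are broken by a fixed rule. If any operation below is undefined, we take $t_r=0$ and $G_r=0$. The construction does not use $s$.

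Let
$$
K=\lceil\sqrt r\,\rceil,\qquad \lambda=2^K,\qquad m_j=2^jN/\lambda .
$$
The *cells of level $j$* are the intervals $[i/m_j,(i+1)/m_j)$. Let $Q_j$ be the orthogonal projection on the Haar wavelets of these cells. Its kernel $q_j(x,x')$ equals $\pm m_j$ when $x$ and $x'$ lie in the same cell of level $j$, and 0 otherwise.

For a subsample $D$, let $n_\Lambda$ be the number of its points in the cell $\Lambda$ of level 0. Its *equalized measure* and its estimate of $1/g$ are
$$
\widehat\mu=\frac1{m_0}\sum_\Lambda\frac1{n_\Lambda}\sum_{i\in D,\ X_i\in\Lambda}\delta_{(X_i,Y_i)},\qquad 
V=\min\Big(r,\frac{|D|+1}{m_0(n_\Lambda+1)}\Big)\ \text{ on }\Lambda .
$$
We write $Q_j\widehat\mu(x)=\widehat\mu(q_j(x,\cdot))$.

Cut the block into four quarters. The first gives $\widehat\mu_0$ and $V_0$. The second is cut into $K+2$ equal parts, up to a discarded remainder, which give $\widehat\mu_1,\dots,\widehat\mu_K,\widehat\mu',\widehat\mu''$. The third gives $\widehat\mu_*$ and the fourth gives $V_*$.

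A *weight* is a bounded function $\phi(x,y)$. We use the notation
$$
\tau_z\phi(x,y)=\phi(x+z,y),\qquad R_v\phi(x,y)=\phi(2v-x,y),\qquad \|\phi\|=\max_{0\le i\le2}\|\partial_x^i\phi\|_\infty .
$$

**Step 1: a first weight.** Let $(\Gamma_k)$ enumerate the nonzero rational linear combinations of the functions $\sin(2\pi jx)\cos(\omega y)$ and $\sin(2\pi jx)\sin(\omega y)$, with $j\ge1$ and $\omega\in\mathbb Q$. Write $\Gamma^t=\tau_{-t}\Gamma$. Choose $t\in N^{-1}\mathbb Z\cap[-1/4,1/4]$ minimizing
$$
\sum_{k\le r}2^{-k}\,|\widehat\mu_0(\Gamma_k^t)|\,/\,\|\Gamma_k\| . \tag{2.2}
$$
Among the $\Gamma_k$ with $k\le r$ and $\|\Gamma_k\|\le r$, let $\Gamma$ maximize $\widehat\mu_0\big(2\partial_x\Gamma^t-V_0(\Gamma^t)^2\big)$. Set
$$
\phi_0=\Gamma^t/\widehat\mu_0(\partial_x\Gamma^t).
$$

**Step 2: tests of periodicity and symmetry.** Let $\mathcal Z=N^{-4K-2}\mathbb Z$. A *lag* is a number $\Delta\in\mathcal Z\cap[N^{-2/3},4N^{-1/3}]$. Fix a lag and write $\tau=\tau_\Delta$. Unless stated otherwise, $j$ runs over the levels $j\ge0$ with $2^j\Delta\le1/\lambda$. Define
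$$
\mathcal A_j=2^{-j}\sum_{0\le l<2^j}\tau^l,\qquad \mathcal B_j=4^{-j}\sum_{0\le i<l<2^j}\tau^i .
$$
These operators satisfy
$$
1-\mathcal A_j=2^j(1-\tau)\mathcal B_j,\qquad |\mathcal B_j\phi|\le\mathcal A_j|\phi| . \tag{2.3}
$$

The *copies* of a weight $\phi$ are the weights $\phi(\pm x+z,y)$ with $z\in\mathcal Z$. Let $\mathcal W_0$ be the set of copies of $\phi_0$. For $k<K$, the *children* of $\phi\in\mathcal W_k$ are
$$
\phi^{(j)}=\lambda^{-1}\mathcal B_j(e_j\phi),\qquad 
e_j(x)=\widehat\mu_{k+1}\Big((1-\mathcal A_j)\big(q_j(x,\cdot)\phi\big)\Big).
$$
The set $\mathcal W_{k+1}$ consists of the copies of all these children. The *corrected version* of $\phi$ is
$$
\phi^\sharp=\phi-\sum_j\mathcal A_j\big(\phi\,Q_j\widehat\mu'\big). \tag{2.4}
$$
For $T=\tau_\Delta$, or $T=R_v$ with $v\in\mathcal Z$, put
$$
\widehat d_\Delta(T)=\max_{k<K}\ \lambda^{-k}\max_{\phi\in\mathcal W_k}\big|\widehat\mu''(\phi^\sharp)-\widehat\mu''((T\phi)^\sharp)\big| . \tag{2.5}
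$$

**Step 3: the decision.** Let $\beta=\lambda N^{-1/2}$.

*Case A: some lag satisfies $\widehat d_\Delta(\tau_\Delta)\le\beta$.* For the smallest such lag, define $\phi_0^*$ by (2.4) with $\widehat\mu_*$ in place of $\widehat\mu'$. Take $t_r=t$ and $G_r=V_*\phi_0^*$.

*Case B: there is no such lag.* The *candidates* are the points of $\mathcal Z$ within $N^{-1/3}$ of $t$. Two candidates $v,v'$ are *comparable* if $\Delta=2|v-v'|$ is a lag. In that case $v$ *beats* $v'$ if $\widehat d_\Delta(R_v)<\widehat d_\Delta(R_{v'})$. Take for $t_r$ a candidate that beats every candidate comparable with it, and take $G_r=0$.

### 2.2. Asymptotic behavior

**Theorem 2.1.** *Under $(\mathcal H_1)$ and $(\mathcal H_2)$, if $|\theta|<1/4$, then $\widehat\theta_n\to\theta$ almost surely.*

**Theorem 2.2.** *Under the same assumptions,*
$$
\sqrt n(\widehat\theta_n-\theta)=\frac1{\sqrt n}\sum_{k=1}^n\ell(X_k,Y_k)+o_{\mathbb P}(1)\ \xrightarrow{\ \mathcal L\ }\ \mathcal N(0,1/I).
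$$
*In particular, $\widehat\theta_n-\theta=o_{\mathbb P}(n^{-1/2})$ when $I=\infty$.*

**Theorem 2.3.** *Under the same assumptions, almost surely and for both signs,*
$$
\limsup_{n\to\infty}\ \pm\Big(\frac n{2\log\log n}\Big)^{1/2}(\widehat\theta_n-\theta)=\frac1{\sqrt I},\qquad 
\lim_{n\to\infty}\frac1{\log n}\sum_{k=1}^n(\widehat\theta_k-\theta)^2=\frac1I .
$$

**Remark 2.1.** Step 2 examines $N^{O(\log N)}$ weights, so its interest is theoretical. It can be omitted when $s>1/2$, in particular under the hypotheses of [1]. The three theorems then hold with $t_r=t$ and $G_r=V_*\phi_0$; see the end of Section 5.3.

## 3. Lower bounds

Our first result shows that the variance $1/I$ is optimal, even if $g$ and the law of the noise are given. Consider the submodels $z\mapsto(\theta+zc,\ f+zh)$, where $c\in\mathbb R$ and $h$ is an even trigonometric polynomial. An estimator is *regular* if its normalized error has the same limit law along all these submodels at $z=n^{-1/2}$.

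**Theorem 3.1.** *Under the assumptions of Theorem 2.1, suppose that $I<\infty$. Then $\widehat\theta_n$ is regular, and the limit law of any regular estimator is the convolution of $\mathcal N(0,1/I)$ with another probability law.*

Our second result shows that the exponent in $(\mathcal H_1)$ cannot be lowered. It covers all estimators, recursive or not.

**Theorem 3.2.** *Let the noise be $\mathcal N(0,1)$ and let $0<s<1/3$. There is $c>0$ with the following property. For every sequence of estimators $\widetilde\theta_n$, there exist $\theta$ with $|\theta|<1/4$, a continuous $f$ satisfying $(\mathcal H_2)$ and $f_1\ge1$, and an $s$-Hölder density with $1/2\le g\le2$, such that*
$$
\limsup_{n\to\infty}\ \mathbb P\big(|\widetilde\theta_n-\theta|>n^{-1/2+c}\big)\ge1/4 .
$$
*For the estimation of $f_1$ instead of $\theta$, the same statement holds for all $0<s<1/2$.*

**Remark 3.1.** We do not settle the boundary case $s=1/3$, nor the exact rate below it.

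## 4. Comparison of the variances

Under the assumptions of [1],
$$
\xi^2(\theta)\ \ge\ \frac{\varphi(\theta)}{4\pi^2f_1^2}\ >\ \frac1I .
$$
The first inequality amounts to $(2\pi|f_1|-1)^2\ge0$. For the second we may assume $I<\infty$. Since $2\pi f_1=-\int f'(x)\sin(2\pi x)\,dx$, the Cauchy–Schwarz inequality and symmetry give
$$
4\pi^2f_1^2\le\frac IJ\int\frac{\sin^2(2\pi(x-\theta))}{H(x)}\,dx=\frac IJ\int\frac{\sin^2(2\pi(x-\theta))}{g(x)}\,dx<\frac{I\varphi(\theta)}{J\sigma^2}.
$$
It remains to use $J\sigma^2\ge1$.

The first experiment of [1] has a uniform design, standard Gaussian noise and $f(x)=\sum_{k=1}^8\cos(2\pi kx)$. There $\varphi(\theta)=7/8$, $f_1=1/2$ and $I=408\pi^2$. Hence $1/I$ is about 667 times smaller than $\xi^2(\theta)$, and exactly 357 times smaller than the variance with the best gain.

## 5. Proofs of the convergence results

### 5.1. Preliminaries and the first weight

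We may assume $1/3<s\le1/2$. Throughout, $r$ is large. Constants $C$ depend only on $\theta$, $f$, $g$ and the law of the noise, and in Sections 5.1–5.3 all $o(1)$ bounds are deterministic. We write $U\prec U'$ for $|U|\le Cr^CU'$. Note that $\lambda$ grows faster than every power of $r$ and more slowly than every positive power of $N$.

Let $P_x$ be the law of $f(x-\theta)+\varepsilon_1$, and let $\mu(dx,dy)=dx\,P_x(dy)$. Then $\mu(R_\theta\phi)=\mu(\phi)$ for every weight $\phi$.

Let $\bar g$ be obtained by averaging $g$ on each cell of level 0, and let $w=g/\bar g$. The points $\pm1/2$ are cell boundaries, so $(\mathcal H_1)$ gives, with a sum over all levels,
$$
w-1=\sum_{j=0}^\infty Q_jw,\qquad \|Q_jw\|_\infty\le Cm_j^{-s}. \tag{5.1}
$$

By Chernoff's inequality, with probability at least $1-e^{-r}$, all counts $n_\Lambda$ in all subsamples have relative error $\prec\lambda^{-1/2}$. In particular,
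$$
\|V_0-1/g\|_\infty+\|V_*-1/g\|_\infty\prec\lambda^{-1/2}. \tag{5.2}
$$
On this event, condition on the cells of level 0 in which the observations fall. Let $\psi$ be a weight that does not depend on the subsample $D$. Then $\widehat\mu(\psi)$ is a linear combination of independent variables, with coefficients at most $C/|D|$ and with mean $\mu(w\psi)$. By Bernstein's inequality, with conditional probability at least $1-2e^{-z}$,
$$
|\widehat\mu(\psi)-\mu(w\psi)|\le C\Big(\|\psi\|_{L^2(\mu)}\sqrt{z/|D|}+\|\psi\|_\infty\,z/|D|\Big). \tag{5.3}
$$

Step 2 involves $e^{O(K^2r)}=e^{O(r^2)}$ lags and weights. Unless stated otherwise, we apply (5.3) with $z=r^3$, to $e^{O(r^2)}$ functions in total. The estimates below therefore hold on an event $\Omega_r$, determined by block $r$, with $\sum_r\mathbb P(\Omega_r^c)<\infty$.

**Lemma 5.1.** *Let $\mathcal C(\Gamma)=\mu\big(2\partial_x\Gamma^\theta-(\Gamma^\theta)^2/g\big)$. Then $\sup_k\mathcal C(\Gamma_k)=I$. Along any sequence of these functions with $\mathcal C(\Gamma)\to I$, the number $\kappa=\mu(\partial_x\Gamma^\theta)$ is eventually bounded below by a positive constant, and $\Gamma^\theta/\kappa\to g\ell$ in $L^2(\mu)$.*

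*Proof.* By uniqueness of Fourier transforms, the $\Gamma_k^\theta$ are dense among the functions of $L^2(\mu)$ that change sign under $R_\theta$. By symmetry, $g$ may be replaced by $H$ in $\mathcal C$.

Suppose $I<\infty$. Integration by parts gives $\kappa=\mu(\Gamma^\theta S)$, so
$$
\mathcal C(\Gamma)=I-\mu\big((\Gamma^\theta-HS)^2/H\big).
$$
Since $HS$ changes sign under $R_\theta$, all the assertions follow, with $\kappa\to I$.

Conversely, suppose that the supremum is finite. Scaling and the Riesz theorem give $\widetilde S\in L^2(\mu)$, changing sign under $R_\theta$, such that $\mu(\partial_x\psi)=\mu(\psi\widetilde S)$ for all $\psi=\Gamma_k^\theta$. Both sides vanish for $\psi$ invariant under $R_\theta$. By density, the identity therefore holds for every product of a trigonometric polynomial in $x$ and a bounded function $v(y)$. Thus $x\mapsto P_xv$ has the square integrable weak derivative $-P_x(v\widetilde S(x,\cdot))$.

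For $v=\arctan$, we have $P_xv=\Phi(f(x-\theta))$, where $\Phi$ is $C^1$ with $\Phi'>0$. Since $f$ is bounded, it also has a square integrable weak derivative. For $v\in C_c^1$, the chain rule now gives
$$
f'(x-\theta)P_xv'=-P_x(v\widetilde S(x,\cdot))\quad\text{for almost every }x.
$$
Choose $x$ at which this holds for a countable $C^1$-dense family of $v$, and at which $f'(x-\theta)\ne0$ and $P_x\widetilde S^2(x,\cdot)<\infty$. We obtain $(\mathbb Ev'(\varepsilon_1))^2\le C\,\mathbb Ev^2(\varepsilon_1)$ for all $v\in C^1_c$. This property is equivalent to $J<\infty$ [12, Chapter 4, Theorem 4.2]. Hence $I<\infty$.

If $I=\infty$, the supremum is therefore infinite. When $\mathcal C(\Gamma)\to\infty$, we have $\kappa\to\infty$ and eventually $\mu((\Gamma^\theta)^2/g)\le2\kappa$. So $\Gamma^\theta/\kappa\to0$. ∎

**Lemma 5.2.** *On $\Omega_r$, we have $|t-\theta|=o(N^{-1/3})$, $\|\phi_0\|\le Cr$ and $\|\phi_0-g\ell\|_{L^2(\mu)}=o(1)$. Moreover, for every lag,*
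$$
t+\mu(\phi_0)-\theta=O(N^{-2/3}),\qquad \mu(\tau_\Delta\phi_0-\phi_0)\ge\Delta/2 . \tag{5.4}
$$

*Proof.* The function $L(v)=\sum_k2^{-k}|\mu(\Gamma_k^v)|/\|\Gamma_k\|$ is Lipschitz and vanishes at $\theta$. If $L(v)=0$, then $\mu$ is invariant under $R_v$, so $2(v-\theta)$ is a period of $f$. For $|v|\le1/4$ this forces $v=\theta$. By Lemma 5.1, some function $v\mapsto\mu(\Gamma_k^v)$ has a nonzero derivative at $\theta$. Hence $L(v)\ge|v-\theta|/C$ on $[-1/4,1/4]$.

By (5.1) and (5.3), the criterion (2.2) differs from $L$ on the grid by $\prec m_0^{-s}$. Therefore $t-\theta\prec m_0^{-s}$, which proves the first claim because $s>1/3$.

Together with (5.2), the same bounds show that the criterion defining $\Gamma$ equals $\mathcal C+o(1)$, uniformly over the admissible $\Gamma_k$. So $\mathcal C(\Gamma)\to I$. They also give $\widehat\mu_0(\partial_x\Gamma^t)-\kappa\prec m_0^{-s}$. Lemma 5.1 then yields the two claims on $\phi_0$.

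Finally, $z\mapsto\mu(\tau_z\phi_0)$ vanishes at $z=t-\theta$. Its derivative there differs from 1 by $\prec m_0^{-s}$, and its second derivative is bounded by $Cr$. This proves (5.4). ∎

### 5.2. The bias of the corrected weights

Define $d_\Delta(T)$ as in (2.5), with $|\mu(\phi)-\mu(T\phi)|$ inside the maxima, and let $\rho_\Delta=d_\Delta(\tau_\Delta)$. By (5.4), $\Delta\le2\rho_\Delta$.

For a lag and a weight $\phi$, put $a(x)=P_x\phi(x,\cdot)$ and
$$
a_j(x)=2^{-j}\sum_{0\le l<2^j}P_{x-l\Delta}\phi(x,\cdot),\qquad 
b_j(x)=2^{-j}\sum_{0\le l<2^j}w(x-l\Delta)P_{x-l\Delta}\phi(x,\cdot).
$$
For every bounded function $u(x)$, a change of variables gives
$$
\mu\big((1-\mathcal A_j)(u\phi)\big)=\langle u,a-a_j\rangle,\qquad 
\mu\big(w\mathcal A_j(u\phi)\big)=\langle u,b_j\rangle, \tag{5.5}
$$
with the inner product of $L^2(dx)$. Consequently,
$$
\mu(w\phi^\sharp)=\mu(\phi)+B(\phi)-(\widehat\mu'-w\mu)\Big(\sum_jQ_jb_j\Big), \tag{5.6}
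$$
where
$$
B(\phi)=\langle a,w-1\rangle-\sum_j\langle b_j,Q_jw\rangle .
$$
The next lemma is the main step. It says that the bias $B(\phi)$ is small unless some weight detects a much larger departure from $\Delta$-periodicity.

**Lemma 5.3.** *Let $\alpha=(3s-1)/4$. On $\Omega_r$, for every lag, all weights in $\mathcal W_0,\dots,\mathcal W_K$ are bounded by $Cr$. For $k<K$ and $\phi\in\mathcal W_k$,*
$$
\widehat\mu''(\phi^\sharp)-\mu(\phi)-B(\phi)\prec N^{-1/2}, \tag{5.7}
$$
$$
|B(\phi)|\le\lambda^kN^{-\alpha}\big(N^{-1/2}+\rho_\Delta\big). \tag{5.8}
$$

*Proof.* Let $E_x$ be the union of the cells of level $j$ containing the points $x+l\Delta$, $0\le l<2^j$. These cells are distinct, because $\Delta>1/m_0$ and $2^j\Delta\le1/\lambda$. Hence $E_x$ has length $1/m_0$. As $x$ varies, there are at most $2^jm_j$ such sets.

By (5.3), each equalized measure gives mass at most $C/m_0$ to each set $(E_x-l\Delta)\times\mathbb R$, $0\le l<2^j$. Since $|q_j|\le m_j=2^jm_0$, it follows that
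$$
\mathcal A_j|Q_j\widehat\mu'|\le C,\qquad \mathcal A_j|e_j|\le C\|\phi\|_\infty . \tag{5.9}
$$
By (2.3), $\|\phi^{(j)}\|_\infty\le C\|\phi\|_\infty^2/\lambda$. By induction, all children are bounded by 1. Also $\|\phi^\sharp\|_\infty\prec1$. Applying (5.3) to $\widehat\mu''(\phi^\sharp)$ and to the last term of (5.6) proves (5.7).

Now let $F_j=Q_j(a-a_j)$. We have $\|b_j-a_j\|_\infty\prec m_0^{-s}$, and the first level omitted from (2.4) has more than $N/(\lambda^2\Delta)$ cells. So (5.1) yields
$$
B(\phi)\prec\sum_jm_j^{-s}\|F_j\|_2+m_0^{-2s}+(\lambda^2\Delta/N)^s . \tag{5.10}
$$

The children of $\phi$ control the $F_j$. Indeed, (2.3), (5.5) and Fubini's theorem give
$$
\lambda2^j\,\mu\big(\phi^{(j)}-\tau\phi^{(j)}\big)=\langle e_j,a-a_j\rangle=\widehat\mu_{k+1}\big((1-\mathcal A_j)(F_j\phi)\big).
$$
The last integrand is uniformly $\prec1$ and does not depend on the subsample defining $\widehat\mu_{k+1}$. By (5.3) and (5.5), the right-hand side differs from $\langle F_j,wa-b_j\rangle$ by $\prec N^{-1/2}$. In turn, $\langle F_j,wa-b_j\rangle$ differs from $\|F_j\|_2^2$ by $\prec m_0^{-s}\|F_j\|_2$.

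Set
$$
\Sigma=N^{-1/2}+\Delta+\max_j\big|\mu(\phi^{(j)}-\tau\phi^{(j)})\big| .
$$
Since $m_0^{-2s}\le N^{-1/2}$ and $\|F_j\|_2\prec1$, we obtain
$$
\|F_j\|_2\prec\min(1,\lambda2^j\Sigma)^{1/2}\le(\lambda2^j\Sigma)^s ,
$$
where the last inequality uses $s\le1/2$. There are at most $r$ levels, so (5.10) becomes
$$
B(\phi)\prec(\lambda^2\Sigma/N)^s\le\lambda\,N^{-(3s-1)/2}\,\Sigma . \tag{5.11}
$$
Here we used $\Sigma\ge N^{-1/2}$. The factor multiplying $\Sigma$ tends to zero precisely when $s>1/3$.

Finally, $\Sigma\le C\lambda^{k+1}(N^{-1/2}+\rho_\Delta)$. For $k+1<K$, this follows from the definition of $\rho_\Delta$ and from $\Delta\le2\rho_\Delta$. For $k+1=K$, it holds because children are bounded by 1 and $\lambda^K\ge N$. Thus (5.11) implies (5.8). ∎

**Lemma 5.4.** *The following hold on $\Omega_r$.*

1. *In Case A, $|B(\phi_0)|\le N^{-1/2-\alpha/2}$ for the selected lag.*
2. *In Case B, the required candidate exists and $|t_r-\theta|\le N^{-2/3}$.*
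3. *If $I<\infty$, Case A occurs.*

*Proof.* By Lemma 5.3, uniformly in $\Delta$ and $T$,
$$
|\widehat d_\Delta(T)-d_\Delta(T)|\le o(1)\,(\beta+\rho_\Delta). \tag{5.12}
$$
In Case A, the selected lag therefore satisfies $\rho_\Delta\le2\beta$, and (5.8) gives the first claim.

If $I<\infty$, then $|\mu(\phi-\tau_\Delta\phi)|\le\|\phi\|_\infty\|p'\|_1\|f'\|_1\Delta$. So $\rho_\Delta=o(\beta)$ for the smallest lag, and (5.12) gives the third claim.

For the second claim, we first control the discretization. The seminorm
$$
[\phi]=\sup_{z\neq0}|z|^{-1}\int\sup_y|\phi(x+z,y)-\phi(x,y)|\,dx
$$
is the same for all copies of $\phi$, and $\mathcal B_j$ does not increase it. The function $e_j$ has at most $2m_j$ steps and is bounded by $2m_j\|\phi\|_\infty$, where $m_j\le N^{5/3}$. Hence $1+[\phi^{(j)}]\le N^4(1+[\phi])$, and every weight in $\mathcal W_0,\dots,\mathcal W_K$ satisfies $[\phi]\le N^{4K+1}$.

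Let $\theta^*$ be a point of $\mathcal Z$ nearest to $\theta$. It is a candidate by Lemma 5.2. Since $\mu$ is invariant under $R_\theta$, all these weights satisfy $|\mu(R_{\theta^*}\phi)-\mu(\phi)|\le1/N$.

Let $v$ be comparable with $\theta^*$, and let $\Delta=2|v-\theta^*|$. Then $R_v=R_{\theta^*}\tau_{\pm\Delta}$, and each $\mathcal W_k$ is stable under $\tau_{\pm\Delta}$. Therefore
$$
d_\Delta(R_{\theta^*})\le1/N,\qquad d_\Delta(R_v)\ge\rho_\Delta-1/N .
$$
In Case B, (5.12) forces $\rho_\Delta\ge\beta/2$, so the error in (5.12) is $o(\rho_\Delta)$. Thus $\theta^*$ beats $v$. It follows that $\theta^*$ is an admissible choice of $t_r$, and that no admissible choice is comparable with $\theta^*$. Hence $|t_r-\theta^*|<N^{-2/3}/2$. ∎

### 5.3. The drift of the algorithm

Let $D_r=t_r+\mu(gG_r)-\theta$. For $n$ in block $r+1$, the conditional mean of $T_n$ given the past is $\theta-\widehat\theta_{n-1}+D_r$.

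**Lemma 5.5.** *One can choose the events $\Omega_r$ and positive numbers $\eta_r\to0$ so that, on $\Omega_r$,*
$$
\|G_r\|_\infty\prec1,\qquad \|G_r-\ell\|_{L^2(\mu)}\le\eta_r,
$$
*and so that $\zeta_r=\eta_r^{-1}\sqrt N\,|D_r|\,\mathbf 1_{\Omega_r}$ satisfies $\mathbb P(\zeta_r^2>z)\le6e^{-z}$ for all $z\ge1$.*

*Proof.* In Case B, Lemma 5.4 gives $I=\infty$, so that $G_r=\ell=0$, and $|D_r|\le N^{-2/3}$. Consider Case A, and condition on the first two quarters of the block. As in (5.9), $\|\phi_0^*\|_\infty\prec1$.

For fixed $(x,y)$, we have $\mathcal A_j(\phi_0Q_j\widehat\mu_*)(x,y)=\widehat\mu_*(\psi)$ for a function $\psi$ with $\psi\prec m_0\mathbf 1_{E_x}$ and $\mu(w\psi)\prec m_0^{-s}$. By (5.3), this value is $\prec\lambda^{-1/2}$, except with conditional probability $2e^{-r^3}$. By Fubini's theorem and Markov's inequality, we may require on $\Omega_r$ that the exceptional pairs $(x,y)$ have $\mu$-measure at most $1/N$. Hence $\|\phi_0^*-\phi_0\|_{L^2(\mu)}=o(1)$. Together with (5.2) and Lemma 5.2, this proves the assertions on $G_r$.

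Let $a$ and $b_j$ be associated with $\phi_0$, and put $a^*(x)=P_x\phi_0^*(x,\cdot)$. Since $P_x\ell(x,\cdot)=0$, we have $\|a\|_2+\|a^*\|_2=o(1)$. By (5.4), (5.6) and Lemma 5.4,
$$
D_r=O(N^{-1/2-\alpha/2})-(\widehat\mu_*-w\mu)\Big(\sum_jQ_jb_j\Big)+\sum_\Lambda c_\Lambda\Big(V_\Lambda-\frac1{\bar g_\Lambda}\Big). \tag{5.13}
$$
Here $c_\Lambda=\int_\Lambda ga^*$, and $V_\Lambda$, $\bar g_\Lambda$ are the values of $V_*$, $\bar g$ on $\Lambda$. We bound the two random terms in turn.

Let $\Psi$ be the modulus of the Fourier transform of the Haar wavelet, so that $\Psi(z)\le C\min(|z|,1/|z|)$. For a function $u$ with Fourier coefficients $u_k$, the discrete Parseval identity and the Cauchy–Schwarz inequality give
$$
\|Q_ju\|_2^2\le\sum_{i=1}^{m_j}\Big(\sum_{k\equiv i\ (\mathrm{mod}\ m_j)}|u_k|\Psi(k/m_j)\Big)^2\le C\sum_k|u_k|^2\,\Psi(k/m_j)^{1/2}.
$$
The adjoint $\mathcal A_j^*$ does not increase any $|u_k|$, and $\sum_j\Psi(k/m_j)^{1/2}\le C$. Hence $\sum_j\|Q_j\mathcal A_j^*u\|_2^2\le C\|u\|_2^2$. Moreover,
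$$
\|b_j-\mathcal A_j^*(wa)\|_\infty\le C\|\phi_0\|2^j\Delta\le Cr/\lambda .
$$
It follows that $\|\sum_jQ_jb_j\|_2=o(1)$, while $\|\sum_jQ_jb_j\|_\infty\prec1$. For $1\le z\le r$, (5.3) then bounds the first random term of (5.13) by $o(1)\sqrt{z/N}$, except with probability $2e^{-z}$.

For the second term, condition also on the third quarter. We have $\sum_\Lambda c_\Lambda^2=o(1/m_0)$ and $c_\Lambda\prec1/m_0$. A binomial variable $U$ with parameters $(n',\pi)$ satisfies
$$
\mathbb E\,\frac{n'+1}{U+1}=\frac{1-(1-\pi)^{n'+1}}{\pi}.
$$
The mean of $n_\Lambda$ is of order $\lambda$, and $n_\Lambda\ge\mathbb En_\Lambda/2$ except with probability $e^{-\lambda/C}$. In that range, $V_\Lambda$ is not truncated and is a $(C/\lambda)$-Lipschitz function of $n_\Lambda$. Therefore
$$
\mathbb EV_\Lambda=1/\bar g_\Lambda+O(1/N),\qquad \operatorname{Var}V_\Lambda\le C/\lambda,\qquad \sum_\Lambda c_\Lambda^2\operatorname{Var}V_\Lambda=o(1/N).
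$$
Multinomial counts are negatively associated [13], and $V_\Lambda$ is nonincreasing in $n_\Lambda$. For coefficients of constant sign, the exponential moments of $\sum c_\Lambda V_\Lambda$ are thus bounded by those of the independent case. Apply Bernstein's inequality separately to the positive and the negative $c_\Lambda$. For $1\le z\le r$, the second random term is then at most $o(1)\sqrt{z/N}$, except with probability $4e^{-z}$.

This proves the tail bound for $z\le r$. Removing the event $\{\zeta_r^2>r\}$ from $\Omega_r$ extends it to all $z$. We take $\Omega_r$ empty for small $r$. ∎

### 5.4. Proof of Theorem 2.1

For $k$ in block $r+1$, let $\xi_k=(G_r(X_k,Y_k)-\mu(gG_r))\mathbf 1_{\Omega_r}$, and let $\xi_1=\xi_2=0$. Then $M_n=\sum_{k\le n}\xi_k$ is a martingale. By Lemma 5.5 and the Borel–Cantelli lemma, $|\xi_k|\le C(\log k)^C$, and the conditional variance of $\xi_k$ tends to $1/I$ almost surely.

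Summing (2.1), we obtain almost surely, for $n$ in block $r+1$,
$$
n(\widehat\theta_n-\theta)=M_n+O(1+\sqrt n\,u_r),\qquad u_r=\sum_{k\le r}2^{(k-r)/2}\eta_k\zeta_k . \tag{5.14}
$$
The $\zeta_k$ are independent, because they depend on distinct blocks. Their tail bound implies that $\sup_k\mathbb E\zeta_k^4<\infty$, and that almost surely $\zeta_k^2=O(\log k)$ and $\sum_{k\le r}\zeta_k^2=O(r)$. Hence
$$
\mathbb Eu_r\to0,\qquad u_r=o(\sqrt{\log r})\ \text{ a.s.},\qquad \sum_{k\le r}u_k^2=o(r)\ \text{ a.s.} \tag{5.15}
$$
Since $\sum_k\mathbb E\xi_k^2/k^2<\infty$, we have $M_n=o(n)$ almost surely. The theorem follows from (5.14). ∎

### 5.5. Proof of Theorem 2.2

The variables $\xi_k-\ell(X_k,Y_k)$ are martingale differences, and their variances tend to zero by Lemma 5.5. So $M_n-\sum_{k\le n}\ell(X_k,Y_k)=o_{\mathbb P}(\sqrt n)$. We conclude by (5.14), (5.15) and the central limit theorem. ∎

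### 5.6. Proof of Theorem 2.3

By (5.14) and (5.15), it suffices to prove both laws for $M_n/n$.

We use the following case of Stout's theorem [19]. If the increments of a martingale are bounded by a deterministic sequence of order $o(\sqrt{n/\log\log n})$, and their conditional variances tend almost surely to a constant $v>0$, then the law of iterated logarithm holds with constant $\sqrt v$. This settles the case $I<\infty$. If $I=\infty$, add independent symmetric variables $\pm\eta$ to the increments. This gives $\limsup|M_n|/\sqrt{2n\log\log n}\le2\eta$ for every $\eta>0$.

For the quadratic strong law, write
$$
\sum_{k=2}^n\frac{M_{k-1}^2}{k(k-1)}=\sum_{k=1}^n\frac{\xi_k^2}k+2\sum_{k=2}^n\frac{M_{k-1}\xi_k}k-\frac{M_n^2}n .
$$
Since $\sum_k\mathbb E\xi_k^4/k^2<\infty$, the first sum on the right is $(1/I+o(1))\log n$ almost surely. The second sum is a martingale whose predictable variation is at most a constant times the left-hand side. It is therefore $O(1)$ plus a negligible fraction of the left-hand side. The last term is $O(\log\log n)$. Thus $\sum_{k\le n}M_k^2/k^2=(1/I+o(1))\log n$. ∎

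## 6. Proofs of the lower bounds

### 6.1. Proof of Theorem 3.1

Since $J<\infty$, the map $z\mapsto\sqrt{p(\cdot-z)}$ is Lipschitz and continuously differentiable in $L^2$. The regression function of each submodel is differentiable in $L^2$ at $z=0$. So the submodel is differentiable in quadratic mean, with score
$$
S_{c,h}=(cf'-h)(X_1-\theta)\,\frac{p'}p(\varepsilon_1).
$$
By symmetry, $\mathbb E[\ell\,S_{c,h}]=c$.

The function $f'(x-\theta)(1-H(x)/g(x))$ is symmetric about $\theta$. It is therefore an $L^2$ limit of functions $h(x-\theta)$, which shows that $I\ell$ is a limit of scores $S_{1,h}$. Hence $\ell$ is the efficient influence function for this linear space of scores.

The convolution theorem [20, Theorem 25.20] gives the second assertion. An estimator that is asymptotically linear in the efficient influence function is regular [20, Lemma 25.23], so Theorem 2.2 gives the first. ∎

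### 6.2. Proof of Theorem 3.2

We begin with a Poisson version of a mixture bound of [17].

**Lemma 6.1.** *Let $p_\pm,q_\pm$ be intensities of mass at most $\nu\le1$, with $\int p_+=\int p_-$. Let $\bar p=(p_++p_-)/2$, $\bar q=(q_++q_-)/2$ and $\epsilon=\max_\pm\|\sqrt{p_\pm}-\sqrt{q_\pm}\|_2$. Consider the equal mixture of the Poisson processes with intensities $p_\pm$, and the same mixture for $q_\pm$. Their squared Hellinger distance is at most*
$$
C\|\sqrt{\bar p}-\sqrt{\bar q}\|_2^2+C\nu\epsilon^2 .
$$

*Proof.* On $k$-tuples, the process with intensity $p$ has density $e^{-\int p}p^{\otimes k}/k!$. Since $|\int p_\pm-\int q_\pm|\le2\sqrt\nu\,\epsilon$, replacing $e^{-\int q_\pm}$ by $e^{-\int p_\pm}$ costs at most $C\nu\epsilon^2$. After this replacement, $k=0$ contributes nothing and $k=1$ gives the first term. By convexity and telescoping of the tensor product, each $k\ge2$ contributes at most $k^2\nu^{k-1}\epsilon^2/k!$. ∎

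Let $\mathcal P$ be the set of triples $(\theta,f,g)$ such that $|\theta|<1/8$, $f$ and $g$ are Lipschitz and periodic, $f$ is symmetric with $f_1>1$, and $g$ is a density with $1/2<g<2$. We use the distance
$$
|\theta-\tilde\theta|+\|f-\tilde f\|_\infty+\|g-\tilde g\|_{C^s},
$$
where $\|\cdot\|_{C^s}$ is the Hölder norm. Since $s<1/3$, we can fix $c\in(0,1/10)$ with
$$
2c+s(3/2+7c)<1/2 . \tag{6.1}
$$

We claim that, for all large $n$, any given neighborhood of a point $(\theta_0,f_0,g_0)\in\mathcal P$ contains a point of $\mathcal P$ at which
$$
\mathbb P\big(|\widetilde\theta_n-\theta|\ge2n^{-1/2+c}\big)\ge1/3 . \tag{6.2}
$$
In the proof of this claim, constants may depend on $(\theta_0,f_0,g_0)$.

**Two families of parameters.** Let
$$
\delta=\frac1{2\lfloor n^{1/2-c}/32\rfloor},\qquad A=n^{-c},\qquad \eta=n^{-3c},\qquad d=\lceil n^{1+5c}\rceil .
$$
Cut $[0,\delta]$ into $d$ equal intervals. Let $\chi_j$ be the trapezoid supported by the $j$th interval and equal to 1 on it, except on a fraction $\eta$ at each end. Extend $\chi_j$ to an even $2\delta$-periodic function. The supports of the $\chi_j$ divide one period of $f_0$ into $d$ sets of length $1/d$.

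For $a\in\{-1,1\}^d$, the function $\chi^a=\sum_ja_j\chi_j$ is 1-periodic and symmetric about both 0 and $\delta$. Put
$$
\gamma(x)=f_0(x-\theta_0-\delta)-f_0(x-\theta_0),\qquad g_a(x)=g_0(x)\Big(1-\frac{\gamma(x)}A\chi^a(x-\theta_0)\Big),
$$
and consider the two triples
$$
\big(\theta_0,\ f_0+A\chi^a,\ g_0\big)\qquad\text{and}\qquad\Big(\theta_0+\delta,\ f_0+A\chi^a(\cdot+\delta),\ g_a\big/\textstyle\int g_a\Big). \tag{6.3}
$$
Their regression functions differ by $\gamma$, and $\|\gamma\|_\infty\le C\delta$. Interpolating between the uniform and Lipschitz norms gives
$$
\|g_a-g_0\|_{C^s}\le C\,\frac\delta A\Big(\frac d{\delta\eta}\Big)^s ,
$$
which tends to zero by (6.1). So, for large $n$, all the triples (6.3) belong to $\mathcal P$ and to the given neighborhood.

**The two mixtures are close.** Replace the sample by a Poisson process whose $x$-intensity is $4ng_0$ for the first triple and $4ng_a$ for the second, with the same conditional laws of $y$. With probability tending to one uniformly in $a$, it has at least $n$ points. Then $n$ of them, taken at random, form an i.i.d. sample from the model.

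Draw $a$ uniformly. The restrictions of the process to the $d$ supports, translated by $\theta_0$, are independent. Lemma 6.1 applies to each of them with $\nu=Cn/d$ and $\epsilon^2\le C\nu\delta^2/A^2$.

To compare $\bar p$ and $\bar q$ on the $j$th support, let $\mathsf n$ be the standard Gaussian density, $z=y-f_0(x-\theta_0)$ and $\chi=\chi_j(x-\theta_0)$. Up to the common factor $4ng_0(x)$,
$$
\bar p=\frac12\sum_\pm\mathsf n(z\mp A\chi),\qquad 
\bar q=\frac12\sum_\pm\Big(1\mp\frac{\gamma\chi}A\Big)\mathsf n(z-\gamma\mp A\chi).
$$
Taylor's formula gives
$$
\bar q-\bar p=-\gamma(1-\chi^2)\,\mathsf n'(z)+O\big(\delta(A^2+\delta)\,e^{C|z|}\mathsf n(z)\big),
$$
while $\bar p\ge\mathsf n(z)/2$. We use $(\sqrt{\bar p}-\sqrt{\bar q})^2\le(\bar p-\bar q)^2/\bar p$ and sum over the $d$ supports. The squared Hellinger distance between the two mixtures is thus at most
$$
Cn\delta^2(\eta+A^4+\delta^2)+C\,\frac{n^2\delta^2}{dA^2}=O(n^{-c}).
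$$
The two error probabilities of any test between the mixtures therefore add up to at least $1-o(1)$. The two shifts differ by $\delta\ge16n^{-1/2+c}$, so (6.2) holds at one of the triples (6.3).

**A fixed parameter.** For fixed $n$, the law of the sample is continuous in total variation with respect to the parameter. Hence a point satisfying (6.2) is the center of a closed ball, in the completion of $\mathcal P$, on which
$$
\mathbb P\big(|\widetilde\theta_n-\theta|>n^{-1/2+c}\big)\ge1/4 .
$$
Applying the claim repeatedly, we obtain nested balls of this kind, with radii tending to zero and with $n\to\infty$. Their common point has all the required properties.

**The coefficient $f_1$.** For $s<1/2$, choose $c\in(0,1/10)$ with $2c+s(1+8c)<1/2$. Cut $[0,1/2]$, rather than $[0,\delta]$, into $d$ intervals, and extend the $\chi_j$ to even 1-periodic functions. Take $\gamma(x)=\delta\cos(2\pi(x-\theta_0))$, and replace the second triple in (6.3) by
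$$
\Big(\theta_0,\ f_0+\delta\cos(2\pi\,\cdot)+A\chi^a,\ g_a\big/\textstyle\int g_a\Big).
$$
Now $\|g_a-g_0\|_{C^s}\le C(\delta/A)(d/\eta)^s\to0$, and the Hellinger bound is unchanged. Under the two priors, the means of $f_1$ differ by $\delta/2$, while its standard deviations are at most $A/\sqrt d=o(\delta)$. By Chebyshev's inequality, the analogue of (6.2) holds for $f_1$. The argument with nested balls completes the proof. ∎
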